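\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\RN}{\mathcal{R}_{N}}
\newcommand{\RHK}{\mathcal{R}_{HK}}
\newcommand{\RO}{\mathcal{R}_{0}}

\title{\LARGE A Short Proof of the Noiseberg Theorem for the Weak One-Sided and a Class of Mixed Gaussian Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given that Costa's noiseberg region equals the Han-Kobayashi (HK) region with Gaussian input and time sharing for the one-sided Gaussian interference channel with cross gain $0<a\le1$. When a subband is described by its cumulative power levels, the Lagrangian separates into functions of one variable. The two-band structure then follows from elementary convexity. A scaling argument extends the equality to mixed interference whenever the other cross gain satisfies $b^2\ge(1+P_1)/(1+a^2P_1)$, where $P_1$ is the power of user 1. This includes the whole class $ab\ge1$.
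\end{abstract}

\section{Introduction}

In the Han-Kobayashi (HK) scheme \cite{HK} for the interference channel, each message is split into a common part and a private part. We study this scheme on the Gaussian channel
\begin{equation}
Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,
\end{equation}
with unit noise variances, power limits $P_1,P_2>0$, and $0<a\le1$. The channel is one-sided (ZGIC) if $b=0$ and mixed (MGIC) if $b\ge1$. Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $x^+=\max\{x,0\}$.

The HK region with Gaussian input and time sharing, $\RHK$, is defined as follows. Divide the band into finitely many subbands, and let $\E$ denote the average weighted by their widths. In each subband $X_i=X_{ip}+X_{ic}$, where the four signals are independent centered Gaussians. Their powers may depend on the subband, provided the average power of $X_i$ is at most $P_i$. The private signal $X_{ip}$ carries rate $S_i\ge0$, the common signal $X_{ic}$ carries rate $T_i\ge0$, and $R_i=S_i+T_i$. At receiver $i$, every subset $J$ of $\{X_{ip},X_{1c},X_{2c}\}$ must obey the multiple access bound
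\begin{equation}\label{eq:mac}
\text{total rate of }J\le\E C\Big(\frac{\text{received power of }J}{1+I_i}\Big),
\end{equation}
where $I_i$ is the received power of the other user's private signal.

The freedom in choosing subbands makes $\RHK$ hard to evaluate. Motahari and Khandani \cite{MK} showed that three subbands suffice. Costa \cite{Costa11} proposed the two-band \emph{noiseberg} scheme for the ZGIC, whose region $\RN$ has only two parameters. Zhao, Zhu and Chen \cite{ZZC} stated that $\RN=\RHK$ for the weak ZGIC and for the MGIC with $ab>1$. Their argument for the ZGIC starts from \cite{MK} and compares water-filling diagrams. For the MGIC they use Fourier-Motzkin elimination and then check that four inequalities are redundant.

The ZGIC statement was later treated as the noiseberg conjecture and proved by Costa, Gohari, Nair and Ng \cite{CGNN}, which is the closest earlier work. That proof optimizes the power split first. This leaves a function of two powers defined in three pieces, whose concave envelope is studied through first and second order conditions on the pieces.\footnote{This account of \cite{CGNN} is from memory; its text was not at hand for a line-by-line comparison. None of its results is used below.} Simplified HK regions for these channels also appear in \cite{VP}, and a two-phase structure is argued by merging subbands in \cite[Sec.~6.2]{Khandani}.

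The present proof shares with \cite{CGNN} the plan of finding where a supporting plane can touch. The simplification comes from keeping the power split as a variable and using cumulative power levels as coordinates. The Lagrangian is then a sum of three functions of one variable, so no piecewise formula or Hessian is needed. Writing rates as integrals over power levels is the marginal utility device of Tse and Hanly \cite{TH}. Beyond basic facts on multiple access decoding, the proof of $\RN=\RHK$ uses only Jensen's inequality, Carath\'eodory's theorem and Lagrange multipliers. No claim is made that Gaussian input is optimal.

Section \ref{sec:Z} treats the ZGIC, Section \ref{sec:M} treats the MGIC, and Section \ref{sec:C} concludes. The appendix checks that a maximum is attained.

\section{The Noiseberg Region of the ZGIC}\label{sec:Z}

Put $N=1/a^2$, $d=N-1\ge0$, $P=P_1$ and $Q=P_2/a^2$. In a given subband, let $X_{1p}$, $X_2$ and $X_{1c}$ have powers $u$, $a^2q$ and $c$, and put $p=u+c$. The \emph{state} of the subband is the triple of levels
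\[
(u,v,w)=(u,\;u+q,\;u+q+c),\qquad 0\le u\le v\le w.
\]
An \emph{allocation} is a finite list of states with positive widths summing to one. It is \emph{feasible} if $\E p\le P$ and $\E q\le Q$. To each state we attach the rates
\begin{align}
r_1&=C(u)+C\Big(\frac{c}{N+v}\Big),\qquad r_2=C\Big(\frac{q}{N+u}\Big),\nonumber\\
s&=r_1+r_2=\tfrac12\log\Big(1-\frac{d}{N+u}\Big)+\tfrac12\log(N+w).\label{eq:s}
\end{align}

For every $b$, the bounds (\ref{eq:mac}) imply $S_1\le\E C(u)$ and $R_1\le\E C(p)$ at receiver 1. At receiver 2 they imply $R_2\le\E r_2$ and $T_1+R_2\le\E C\big((q+c)/(N+u)\big)$. Hence
\begin{equation}\label{eq:R0}
R_1\le\E C(p),\qquad R_2\le\E r_2,\qquad R_1+R_2\le\E s.
\end{equation}
Let $\RO$ be the set of nonnegative pairs that satisfy (\ref{eq:R0}) for some feasible allocation. This is the form of the HK region used in \cite{ZZC}. We have shown that
\begin{equation}\label{eq:outer}
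\RHK\subseteq\RO\quad\text{for every }b.
\end{equation}

A \emph{noiseberg allocation} has parameters $0\le\lambda<1$ and $h\ge0$. A subband of width $\bar\lambda=1-\lambda$ is in state $(u_*,v_*,w_*)$, where
\begin{equation}\label{eq:nb}
v_*=u_*+Q/\bar\lambda,\qquad w_*=v_*+(h-d)^+.
\end{equation}
The remaining width $\lambda$, if any, carries only $X_{1p}$, with power $v_*+h$. The cases $h\le d$ and $h>d$ are Costa's \emph{multiplex} and \emph{overflow} regions. The level $u_*$ is fixed by $\E p=P$, which gives
\begin{equation}\label{eq:u}
u_*=P-\lambda Q/\bar\lambda-\lambda\min\{h,d\}-(h-d)^+.
\end{equation}
The parameters are admissible if $u_*\ge0$. In the notation of \cite{ZZC}, $P_{1A}/\bar\lambda=u_*$, $P_{1B}/\lambda=v_*+h$ and $P_{1C}/\bar\lambda=(h-d)^+$.

The region $\RN$ is the union of the rectangles $[0,\E r_1]\times[0,\E r_2]$ over admissible $(\lambda,h)$. No convex hull is taken. Admissibility forces $\lambda\le P/(P+Q)$ and $h\le d+P$, so the parameter set is compact and $\RN$ is closed.

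Costa's scheme assigns the rates
\begin{equation}\label{eq:rates}
S_1=\E C(u),\quad T_1=\E C\Big(\frac{c}{N+v}\Big),\quad R_2=\E r_2.
\end{equation}
On the ZGIC, let $X_2$ be entirely private. Receiver 2 decodes $X_{1c}$ and then $X_2$. Receiver 1 decodes $X_{1c}$ and then $X_{1p}$, which is possible because $1+u\le N+v$. By the chain rule, rates supported by successive decoding obey the multiple access bounds in each subband, and averaging gives (\ref{eq:mac}). Thus $\RN\subseteq\RHK$ when $b=0$.

\begin{theorem}\label{th:Z}
For the ZGIC with $0<a\le1$, $\RN=\RHK=\RO$.
\end{theorem}

\begin{IEEEproof}
It remains to show that a given pair $(R_1,R_2)\in\RO$ lies in $\RN$.

\emph{Step 1: The sum-rate corner.}
Both terms of (\ref{eq:s}) are concave and nondecreasing. A feasible allocation has $\E u\le P$ and $\E w\le P+Q$. Jensen's inequality therefore gives $R_1\le C(P)$ and
\begin{equation}\label{eq:s0}
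\E s\le s_0:=C(P)+C\Big(\frac{Q}{N+P}\Big).
\end{equation}
If $R_2\le C(Q/(N+P))$, the rectangle with $\lambda=h=0$ contains the pair. So assume $R_2>C(Q/(N+P))$.

If $a=1$, take $\lambda=0$ and let $h$ run over $[0,P]$. The sum rate stays at $s_0$ while $r_2$ runs from $C(Q/(1+P))$ to $C(Q)$. Since $R_2\le\E C(q)\le C(Q)$, the pair lies in $\RN$.

So assume also $d>0$. Both terms of (\ref{eq:s}) are then strictly concave and strictly increasing. Equality in (\ref{eq:s0}) forces $u=P$ and $w=P+Q$ in every subband, and hence $r_2\le C(Q/(N+P))$. Thus, for feasible allocations,
\begin{equation}\label{eq:strict}
\E r_2\ge R_2\quad\Longrightarrow\quad\E s<s_0.
\end{equation}

\emph{Step 2: Multipliers.}
Since $\RN$ is closed, we may lower $R_2$ by an arbitrarily small amount and assume that some feasible allocation has $\E r_2>R_2$. Choose an allocation that maximizes $\E s$ subject to
\begin{equation}\label{eq:con}
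\E r_2\ge R_2,\qquad\E p\le P,\qquad\E q\le Q.
\end{equation}
It exists by the appendix, and it has $\E s\ge R_1+R_2$ by (\ref{eq:R0}).

The vectors $\E(p,q,r_2,s)$ of all allocations form a convex set. The constraints (\ref{eq:con}) can be met strictly, by inserting a narrow silent subband into a feasible allocation with $\E r_2>R_2$. The multiplier theorem for convex programs \cite[Sec.~8.3]{Lue} therefore gives $\gamma,\mu,\nu\ge0$ with two properties. Each constraint with a positive multiplier is tight, and the chosen allocation maximizes $\E L$ over all allocations, feasible or not, where
\[
L=2s+2\gamma r_2-\mu p-\nu q.
\]
In particular, every state it uses maximizes $L$ over all states.

We have $\mu,\nu>0$, since otherwise $L(t,t,t)$ or $L(0,t,t)$ tends to infinity with $t$. So $\E p=P$ and $\E q=Q$. The state $(P,P+Q,P+Q)$ has these same powers and has $s=s_0$. If $\gamma$ were zero, it would give a larger value of $L$ by (\ref{eq:strict}). Hence $\gamma>0$, so that $\E r_2=R_2$ and $\E r_1\ge R_1$. It now suffices to show that the chosen allocation is a noiseberg allocation.

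\emph{Step 3: $L$ has at most two maximizers.}
Write
\begin{equation}\label{eq:L}
L(u,v,w)=\int_0^u f+\int_u^v g+\int_v^w k,
\end{equation}
with the strictly decreasing functions
\begin{gather*}
f(z)=\frac1{1+z}-\mu,\qquad g(z)=\frac{1+\gamma}{N+z}-\nu,\\
k(z)=\frac1{N+z}-\mu=f(z+d).
\end{gather*}
Let $B=(1/\mu-1)^+$, so that $f>0$ on $[0,B)$ and $f<0$ on $(B,\infty)$. Optimizing over $w$ shows that every maximizer satisfies
\begin{equation}\label{eq:w}
w=\max\{v,B-d\}.
\end{equation}

\emph{(i) At most one maximizer has $u<v$.}
Regroup (\ref{eq:L}) as $L=\Phi(u)+\Psi(v,w)$, where
\[
\Phi(u)=\int_0^u(f-g),\qquad\Psi(v,w)=\int_0^v(g-k)+\int_0^w k.
\]
Both $g-k=\gamma/(N+z)+\mu-\nu$ and $k$ are strictly decreasing, so $\Psi$ is strictly concave. At a maximizer with $u<v$, the pair $(v,w)$ is a local maximum of $\Psi$ on the convex set $0\le v\le w$. All such maximizers therefore have the same $(v,w)$.

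Suppose two of them have first levels $u<u'<v$. Either level can be raised, so $\Phi'(u)\le0$ and $\Phi'(u')\le0$. But
\begin{equation}\label{eq:key}
(N+z)\Phi'(z)=\frac{d}{1+z}-\gamma+(\nu-\mu)(N+z)
\end{equation}
is strictly convex, so it is negative on $(u,u')$. Then $\Phi(u')<\Phi(u)$, a contradiction.

\emph{(ii) The only possible maximizer with $u=v$ is $(B,B,B)$.}
Since $k<f$, we have $L(u,u,w)\le\int_0^w f\le\int_0^B f$. Equality holds throughout exactly when $u=w=B$.

\emph{(iii) If $(B,B,B)$ is a maximizer, then every maximizer has $w\le B$.}
We have $g(B)\le0$, or else $(B,B+\epsilon,B+\epsilon)$ would be better for small $\epsilon>0$. So $f$, $g$ and $k$ are all negative on $(B,\infty)$. If $w>B$, replacing each level by its minimum with $B$ strictly increases (\ref{eq:L}).

\emph{Step 4: The parameters.}
Since $\E q=Q>0$, the chosen allocation uses the state $(u,v,w)$ of (i), with some total width $\bar\lambda>0$. By (ii), the remaining width $\lambda$ is in state $(B,B,B)$. Hence $v-u=Q/\bar\lambda$.

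If $\lambda>0$, put $h=B-v$. Then $h\ge0$ by (iii), and $w-v=(h-d)^+$ by (\ref{eq:w}). If $\lambda=0$, put $h=d+w-v$. In both cases (\ref{eq:nb}) holds, $\E p=P$ and $u\ge0$. This is an admissible noiseberg allocation.
\end{IEEEproof}

\section{The Noiseberg Region of a Class of MGIC}\label{sec:M}

Now let $0<a\le1$ and
\begin{equation}\label{eq:b}
b^2\ge\frac{1+P_1}{1+a^2P_1},\quad\text{that is,}\quad a^2b^2\ge\frac{1+P}{N+P}.
\end{equation}
Since $N\ge1$, this holds whenever $ab\ge1$.

Take a noiseberg allocation with the rates (\ref{eq:rates}), and let $X_2$ be entirely common. Nothing changes at receiver 2, or in the subband where user 2 is silent. It remains to check receiver 1 in the shared subband. There $u=u_*\le P$ by (\ref{eq:u}), so
\[
\rho:=\frac{1+u}{N+u}\le\frac{1+P}{N+P}\le\min\{1,a^2b^2\}.
\]
Receiver 1 sees $X_{1c}$, $X_2$ and $X_{1p}$ in unit noise, with powers $c$, $a^2b^2q$ and $u$. Suppose these were lowered to $\rho c$, $\rho q$ and $u$. Since $1+u=\rho(N+u)$, successive decoding in this order would have signal-to-noise ratios
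\[
\frac{\rho c}{1+u+\rho q}=\frac{c}{N+v},\qquad\frac{\rho q}{1+u}=\frac{q}{N+u},\qquad u.
\]
These are exactly the ratios in (\ref{eq:rates}). So the multiple access bounds hold in this subband for the lowered powers. The bounds increase with the powers, so they also hold for the true ones. Averaging over the subbands gives (\ref{eq:mac}). Since $\RHK$ is achievable \cite{HK}, we have proved the following.

\begin{theorem}\label{th:M}
If $0<a\le1$ and (\ref{eq:b}) holds, then $\RN\subseteq\RHK$. In particular, $\RN$ is achievable on the MGIC.
\end{theorem}

\begin{corollary}
If $0<a\le1$ and (\ref{eq:b}) holds, then $\RN=\RHK=\RO$. This applies to every MGIC with $ab\ge1$.
\end{corollary}

\begin{IEEEproof}
As in \cite{ZZC}, we close a chain of inclusions. Theorem \ref{th:M} and (\ref{eq:outer}) give $\RN\subseteq\RHK\subseteq\RO$. The first and last regions do not depend on $b$, and they are equal by Theorem \ref{th:Z}.
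\end{IEEEproof}

The threshold (\ref{eq:b}) is a familiar one. It is the condition under which the sum capacity of the MGIC, found in \cite{MK}, equals the ZGIC value $s_0$.

\section{Conclusion}\label{sec:C}

With Gaussian input and time sharing, the HK region equals the noiseberg region when $0<a\le1$ and either $b=0$ or (\ref{eq:b}) holds. The reason is that user 2 is active in only one optimal state. Strict concavity fixes the upper two levels of that state, and the convexity of (\ref{eq:key}) fixes the lowest. For the mixed channel, one scaling of the received powers verifies all decoding constraints at receiver 1.

\appendix[Existence of the Maximum in Step 2]
An allocation enters the problem only through $\E(p,q,r_2,s)\in\mathbb{R}^4$. By Carath\'eodory's theorem, there is a maximizing sequence of allocations with five subbands. A subband of width $\theta$ has $w\le(P+Q)/\theta$. So along a subsequence all widths converge, and so do the states whose limiting width is positive.

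Since $0\le r_2\le s\le C(w)$, a subband with $\theta\to0$ contributes at most $\theta\,C((P+Q)/\theta)\to0$ to $\E r_2$ and $\E s$. Its contributions to $\E p$ and $\E q$ are nonnegative. The limits of the other subbands therefore form an allocation that satisfies (\ref{eq:con}) and attains the supremum.

\end{document}
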